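\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\sm}{{\operatorname{sm}}}
\newcommand{\dsm}{{\operatorname{dsm}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\stab}{\varepsilon_{\text{stab}}}
\newcommand{\reach}{r_{\text{reach}}}

\title{Score Stability in Diffusion Models:\\Short Proofs of the Generalisation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farghly, Rebeschini, Deligiannidis and Doucet proved that score stable algorithms generalise, and that empirical risk minimisation is score stable when the data lie on a manifold. We give simpler proofs of both results at full strength, starting from the fact that a difference of two score matching losses is linear in the target density. For the first result, this fact replaces three preliminary lemmas. For the second, we replace strong convexity, a self-bounding inequality and the Harnack inequality with one pointwise estimate and one tail bound. The new argument never uses optimality, so it applies to every algorithm with values in the hypothesis class. It also reduces the arbitrarily small power lost in the original rate to a logarithmic factor.
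\end{abstract}

\section{Introduction}

A diffusion model \citep{Ho2020,Song2021} learns a distribution \(\nu\) on \(\R^d\) by learning to undo the noising process
\begin{equation}\label{eq:forward}
    dX_t=-\alpha X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu,\qquad t\in[0,T],
\end{equation}
where \(\alpha\geq0\). This requires an estimate \(\hat s\) of the score of \(X_t\), whose error is measured by the population score matching loss \(\ell_\sm(\hat s)\). Training on \(N\) examples only controls the empirical version \(\hat\ell_\sm(\hat s)\), so one needs a bound on the difference between the two.

\citet{Farghly2025} obtain such a bound through \textit{score stability}, which measures how far \(\hat s\) moves when one example is resampled. Their main theorem (Theorem 3) converts a stability constant into bounds on the expected generalisation gap. Their Proposition 6 supplies this constant for empirical risk minimisation (ERM), and the two together give their generalisation rate under the manifold hypothesis. We reprove both, under the same numbers as in the arXiv version of their paper.

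\subsection{Our contributions}

\paragraph{From stability to generalisation} We prove Theorem \ref{thm:main} with its original hypotheses and constants. The original proof combines the triangle inequality with Tweedie's formula, population and empirical bias--variance decompositions, and a characterisation of the empirical minimiser (Lemmas 15, 16 and 1 there). We keep the triangle inequality and replace the rest with the expansion of one square. We also avoid selecting a coupling for each dataset. The original proof is already short, so the saving in this part is modest.

\paragraph{From empirical loss to stability} The larger saving is in Proposition \ref{prop:manifold}. The original proof uses strong convexity and Theorem \ref{thm:main} to obtain an inequality containing the unknown stability constant. It then changes measure with the Harnack inequality of \citet{Wang1997}, solves for the constant, and optimises three parameters in turn. We bound the constant directly, by comparing both outputs with the empirical score of the \(N+1\) points involved. The proof covers arbitrary, possibly random, algorithms. It also improves the rate \(\gamma^c\), \(c<1\), to \(\gamma\log^{d^*}(e+1/\gamma)\), where \(\gamma\) is the error term in Proposition \ref{prop:manifold} and \(d^*\) is the dimension of the manifold.

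\medskip
Apart from textbook inequalities, the only result we quote is a lower bound on the volume of a small ball in a manifold. We do not revisit the results of \citet{Farghly2025} on samplers and stochastic gradient descent.

\subsection{Related works}

Exchanging a training point with a test point is the classical route from stability to generalisation \citep{Bousquet2002}. Versions with stability measured in mean square appear in \citet{Lei2020} and, for least squares, in \citet{Kharel2026}. Our proof of the first bound in Theorem \ref{thm:main} follows \citet{Farghly2025} in combining the exchange with the triangle inequality.

The linearity we use is the calculation behind score matching and its denoising form \citep{Hyvarinen2005,Vincent2011}, and centring the loss at the true score is common in statistical analyses \citep[e.g.][]{Fu2026}. \citet{Dupuis2025} show that the two generalisation gaps differ by a data-dependent constant, and note, as do \citet{Farghly2025}, that its mean is non-positive. Our identity \eqref{eq:exact} is their decomposition in expectation, with that mean evaluated.

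In Proposition \ref{prop:manifold}, the idea of averaging over training points within one noise length comes from \citet{Farghly2025}. Truncating a likelihood ratio is a standard device in channel resolvability and importance sampling \citep{Han1993,Chatterjee2018}, and \eqref{eq:loo} is the usual leave-one-out formula for a weighted mean. What we add is their combination in Lemma \ref{lem:truncation}. In the opposite direction, \citet{Farghly2026} show that the population and empirical losses cannot both be small without a very large sample.

\section{Background}

\subsection{Score matching algorithms}

Let \(S=(x_1,\dots,x_N)\) be an i.i.d.\ sample from \(\nu\), with empirical measure \(\hat\nu\). A \textit{score function} is a Borel map \(\R^d\times[0,T]\to\R^d\). A \textit{score matching algorithm} returns a score function \(\hat s=A(S,\omega)\), where the random seed \(\omega\) is independent of the data.

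Given \(X_0=x\), the solution of \eqref{eq:forward} has law \(\mathcal N(\mu_tx,\sigma_t^2I_d)\), where \(\mu_t=e^{-\alpha t}\) and \(\sigma_t^2=2\int_0^te^{-2\alpha u}\,du\). We write \(k_x(y,t)\) for its density, and \(k_\rho=\int k_x\,\rho(dx)\) for a probability measure \(\rho\). The noised population density, the noised empirical density and the true score are
\[
    p=k_\nu,\qquad \hat p=k_{\hat\nu},\qquad s^\star=\nabla\log p,
\]
with all gradients taken in \(y\). We fix a probability measure \(\tau\) on \((0,T]\) and abbreviate \(\int\int f(y,t)\,dy\,\tau(dt)\) to \(\iint f\).

\subsection{The four losses}

Set \(F(s,q)=\iint q\,\|s-\nabla\log q\|^2\). The score matching and denoising score matching losses, in population and empirical form, are
\begin{align*}
    \ell_\sm(s)&=F(s,p), & \ell_\dsm(s)&=\int F(s,k_x)\,\nu(dx),\\
    \hat\ell_\sm(s)&=F(s,\hat p), & \hat\ell_\dsm(s)&=\int F(s,k_x)\,\hat\nu(dx).
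\end{align*}
One identity relates them all. It is proved in Appendix \ref{app:gap}.

\begin{lemma}\label{lem:linear}
For any probability measure \(\rho\) on \(\R^d\) and score functions \(s,s'\), the following holds in \([0,\infty]\):
\[
    F(s,k_\rho)+\int F(s',k_x)\,\rho(dx)=F(s',k_\rho)+\int F(s,k_x)\,\rho(dx).
\]
\end{lemma}

Since losses may be infinite, we read \(u-v\leq w\) as \(u\leq v+w\) throughout, and similarly for \(|u-v|\leq w\).

\section{Score stability and the generalisation gap}

Let \(\tilde x\sim\nu\) be independent of \(S\), and let \(S^i\) be \(S\) with \(x_i\) replaced by \(\tilde x\).

\begin{definition}[\citealp{Farghly2025}]
Given \(S\) and \(\tilde x\), let
\[
    \Delta_i^2=\inf_{(s,s')}\E\bigg[\iint k_{\tilde x}\,\|s-s'\|^2\,\bigg|\,S,\tilde x\bigg],
\]
where the infimum runs over couplings of \(A(S,\cdot)\) and \(A(S^i,\cdot)\). The algorithm is score stable with constant \(\stab>0\) if \(\E[\Delta_i^2]\leq\stab^2\) for every \(i\leq N\).
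\end{definition}

\begin{theorem}[\citealp{Farghly2025}]\label{thm:main}
The output \(\hat s\) of an algorithm that is score stable with constant \(\stab\) satisfies
\begin{gather}
    \Big|\E[\ell_\dsm(\hat s)]^{1/2}-\E[\hat\ell_\dsm(\hat s)]^{1/2}\Big|\leq\stab,\label{eq:gap_dsm}\\
    \E[\ell_\sm(\hat s)]-\E[\hat\ell_\sm(\hat s)]\leq2\,\stab\,\E[\hat\ell_\dsm(\hat s)]^{1/2}+\stab^2.\label{eq:gap_sm}
\end{gather}
\end{theorem}

\paragraph{Proof summary} The square root of \(F\) is an \(L^2\) distance, which gives \eqref{eq:gap_dsm}. Lemma \ref{lem:linear} with \(s'=s^\star\) shows that the expected score matching gap is the expected denoising gap minus \(\E[\hat\ell_\sm(s^\star)]\). Squaring \eqref{eq:gap_dsm} therefore gives \eqref{eq:gap_sm}. The details are in Appendix \ref{app:gap}.

\section{Empirical score matching and stability}

We now bound \(\stab\), under the two assumptions of \citet{Farghly2025}. As usual for volume estimates based on the reach, submanifolds are compact and without boundary.

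\begin{assumption}\label{ass:manifold}
The support of \(\nu\) is a smooth \(d^*\)-dimensional submanifold of \(\R^d\) with reach \(\reach>0\). The density of \(\nu\) with respect to its volume measure has infimum \(c_\nu>0\).
\end{assumption}

\begin{assumption}\label{ass:diam}
Any two members \(s,s'\) of the hypothesis class \(\hyp\) satisfy \(\|s(\cdot,t)-s'(\cdot,t)\|_{L^\infty}\leq D_\hyp/\sigma_t^2\) for all \(t\in\supp(\tau)\).
\end{assumption}

We use the notation
\[
    \epsilon=\inf\supp(\tau),\qquad M=D_\hyp^2/\sigma_\epsilon^4,\qquad C_\sm=\ell_\dsm(s^\star),\qquad \beta_r=\inf_{x\in\supp(\nu)}\nu(B_r(x)).
\]

\begin{proposition}\label{prop:manifold}
Let Assumptions \ref{ass:manifold} and \ref{ass:diam} hold, with \(0<\epsilon<\reach^2\). Let \(A\) be any algorithm with values in \(\hyp\), and set
\[
    C=M\vee\frac1{c_\nu\sigma_\epsilon^{d^*}},\qquad \gamma=CC_\sm N^{-2}+\E[\hat\ell_\sm(\hat s)].
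\]
For every \(c\in(0,1)\) and all sufficiently large \(N\), the algorithm is score stable with
\begin{equation}\label{eq:power}
    \stab^2\lesssim C\gamma^c.
\end{equation}
For all sufficiently large \(N\), one can in fact take
\begin{equation}\label{eq:log}
    \stab^2\lesssim C\gamma\log^{d^*}(e+1/\gamma).
\end{equation}
The implied constants depend only on \((c,d^*)\) and on \(d^*\), respectively.
\end{proposition}

When \(A\) minimises \(\hat\ell_\dsm\) over \(\hyp\), the bound \eqref{eq:power} is Proposition 6 of \citet{Farghly2025}. Their statement leaves the implied constant unspecified, and Appendix \ref{app:dimension} shows that it has to depend on \(d^*\).

The manifold serves only to bound \(\beta_r\) from below. We deduce \eqref{eq:power} from the following estimate, which holds for every \(N\) and involves no dimension.

\begin{proposition}\label{prop:general}
Let Assumption \ref{ass:diam} hold, with \(\epsilon>0\) and \(\beta:=\beta_{\sigma_\epsilon}>0\), and set \(B=M\vee\beta^{-1}\). For all \(N\geq1\) and \(c\in(0,1)\), any algorithm with values in \(\hyp\) is score stable with
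\[
    \stab^2\leq89\,e^{2/(1-c)}B\Big(BC_\sm N^{-2}+\E[\hat\ell_\sm(\hat s)]\Big)^c+2Be^{-N\beta/8}.
\]
\end{proposition}

\paragraph{Proof summary} Stability is measured against \(k_{\tilde x}\), whereas the empirical loss is measured against \(\hat p\). Where \(k_{\tilde x}\leq K\hat p\), passing from one to the other costs a factor \(K\). On the same set, adding \(\tilde x\) to the sample gives it weight at most \(K/N\) in the empirical score. Elsewhere we use the diameter of \(\hyp\). This yields (Lemma \ref{lem:truncation})
\[
    \stab^2\leq8K\,\E[\hat\ell_\sm(\hat s)]+\frac{8K^2C_\sm}{N^2}+2M\pi(K),\qquad \pi(K):=\E\iint k_{\tilde x}\,\mathbf 1\{k_{\tilde x}>K\hat p\}.
\]
With high probability, a fraction at least \(\beta/2\) of the sample lies within \(\sigma_\epsilon\) of \(\tilde x\). This makes \(\pi(K)\) small once \(K\) is somewhat larger than \(1/\beta\) (Lemma \ref{lem:tail}). Appendix \ref{app:stability} contains the complete argument.

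\section{Conclusion and Future Work}

Both steps of the score stability analysis of ERM follow from elementary identities for Gaussian mixtures. The stability bound depends on the algorithm only through its empirical score matching loss and the diameter of its range, so it applies equally to approximate minimisers. We leave open whether the logarithm in \eqref{eq:log} can be removed, and whether the pointwise estimate leads to bounds that hold with high probability.

\appendix

\section{Proofs for the generalisation gap}\label{app:gap}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
At each \((y,t)\), the expression
\[
    q\|s-\nabla\log q\|^2-q\|s'-\nabla\log q\|^2=(\|s\|^2-\|s'\|^2)\,q-2\langle s-s',\nabla q\rangle
\]
is linear in \(q\). Since \(k_x\) and \(\nabla k_x\) are uniformly bounded for fixed \(t\), its value at \(q=k_\rho\) is the \(\rho\)-average of its values at \(q=k_x\). Move the subtracted squares across this equality and integrate, using Tonelli's theorem.
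\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let \(R(S,x)=\E_\omega[F(A(S,\omega),k_x)]^{1/2}\). This is the \(L^2\) distance, with weight \(k_x\), from \(A(S,\cdot)\) to \(\nabla\log k_x\), and it depends only on the law of \(A(S,\cdot)\). The triangle inequality holds under every coupling, so
\[
    |R(S,\tilde x)-R(S^i,\tilde x)|\leq\Delta_i.
\]
Take \(L^2\) norms over \((S,\tilde x)\) and a uniform index \(i\). The squared norm of \(R(S,\tilde x)\) is \(\E[\ell_\dsm(\hat s)]\). That of \(R(S^i,\tilde x)\) is \(\E[\hat\ell_\dsm(\hat s)]\), because \((S^i,\tilde x)\) has the law of \((S,x_i)\). This proves \eqref{eq:gap_dsm}.

Lemma \ref{lem:linear}, applied to \((\hat s,s^\star)\) with \(\rho=\nu\) and with \(\rho=\hat\nu\), gives
\[
    \ell_\sm(\hat s)+\ell_\dsm(s^\star)=\ell_\dsm(\hat s),\qquad
    \hat\ell_\sm(s^\star)+\hat\ell_\dsm(\hat s)=\hat\ell_\sm(\hat s)+\hat\ell_\dsm(s^\star).
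\]
Add \(\ell_\sm(\hat s)\) to the second equality and take expectations. As \(\E[\hat\ell_\dsm(s^\star)]=\ell_\dsm(s^\star)\), the first equality turns the result into
\begin{equation}\label{eq:exact}
    \E[\ell_\sm(\hat s)]+\E[\hat\ell_\sm(s^\star)]+\E[\hat\ell_\dsm(\hat s)]=\E[\hat\ell_\sm(\hat s)]+\E[\ell_\dsm(\hat s)].
\end{equation}
Let \(b=\E[\hat\ell_\dsm(\hat s)]^{1/2}\). If \(b=\infty\), then \eqref{eq:gap_sm} is trivial. Otherwise, bound the last term by \((b+\stab)^2\) using \eqref{eq:gap_dsm}, cancel \(b^2\), and drop \(\E[\hat\ell_\sm(s^\star)]\geq0\).
\end{proof}

\section{Proofs for the stability bounds}\label{app:stability}

Throughout, Assumption \ref{ass:diam} holds and \(\epsilon>0\). We couple \(\hat s=A(S,\omega)\) and \(\hat s^i=A(S^i,\omega)\) through a common seed. Since \(\sigma_t\) is increasing, \(\|\hat s-\hat s^i\|^2\leq M\) almost everywhere.

We may assume that \(C_\sm>0\). Otherwise, for \(\nu\)-almost every \(x\), we have \(s^\star(y,t)=(\mu_tx-y)/\sigma_t^2\) almost everywhere. This determines \(x\), so \(\nu\) is a point mass and \(\Delta_i=0\).

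\subsection{A pointwise estimate}

\begin{lemma}\label{lem:truncation}
For every \(K>0\) and \(i\leq N\),
\[
    \E\iint k_{\tilde x}\|\hat s-\hat s^i\|^2\leq8K\,\E[\hat\ell_\sm(\hat s)]+\frac{8K^2C_\sm}{N^2}+2M\pi(K).
\]
\end{lemma}

\begin{proof}
Write \(k=k_{\tilde x}\) and \(k'=k_{x_i}\), and let \(q=\hat p\) and \(q'\) be the noised empirical densities of \(S\) and \(S^i\). Then \(Nq+k=Nq'+k'\). Let \(m=\nabla\log(Nq+k)\), the empirical score of the pooled sample \(S^+=(x_1,\dots,x_N,\tilde x)\). Rearranging \((Nq+k)m=N\nabla q+\nabla k\) gives
\begin{equation}\label{eq:loo}
    \hat s-m=(\hat s-\nabla\log q)-\frac{k}{Nq}(\nabla\log k-m).
\end{equation}
The same formula holds for \((\hat s^i,q',k')\), with the same \(m\). Define
\[
    \Phi=4Kq\,\|\hat s-\nabla\log q\|^2+\frac{4K^2}{N^2}\,k\,\|\nabla\log k-m\|^2+Mk\,\mathbf 1\{k>Kq\},
\]
and define \(\Phi'\) likewise from \((\hat s^i,q',k')\). We claim that, almost everywhere,
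\begin{equation}\label{eq:pointwise}
    (k\vee k')\,\|\hat s-\hat s^i\|^2\leq\Phi+\Phi'.
\end{equation}
The claim is symmetric, so consider a point where \(k\geq k'\), and hence \(q\leq q'\). If \(k>Kq\), the last term of \(\Phi\) suffices. Otherwise \(k'\leq k\leq Kq\leq Kq'\). Subtracting the two versions of \eqref{eq:loo} writes \(\hat s-\hat s^i\) as a sum of four vectors, so its squared norm is at most four times the sum of theirs. After multiplying by \(k\), the claim follows from
\[
    k\leq Kq,\qquad k\leq Kq',\qquad k\,(k/q)^2\leq K^2k,\qquad k\,(k'/q')^2\leq K^2k'.
\]

Swapping \(x_i\) with \(\tilde x\) preserves the law of the data and exchanges \(\Phi\) with \(\Phi'\). Hence
\[
    \E\iint(\Phi+\Phi')=8K\,\E[\hat\ell_\sm(\hat s)]+\frac{8K^2}{N^2}\E[F(m,k_{\tilde x})]+2M\pi(K).
\]
Finally, let \(\rho\) be the empirical measure of \(S^+\), so that \(F(m,k_\rho)=0\). Since \(m\) is symmetric in the \(N+1\) points, exchangeability and Lemma \ref{lem:linear} give
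\[
    \E[F(m,k_{\tilde x})]=\E\int F(m,k_x)\,\rho(dx)\leq\E\int F(s^\star,k_x)\,\rho(dx)=C_\sm.\qedhere
\]
\end{proof}

\subsection{The tail of the likelihood ratio}

We use two Chernoff bounds. A binomial variable with mean \(\lambda\) is at most \(\lambda/2\) with probability at most \(e^{-\lambda/8}\). For \(z\geq0\), a standard Gaussian is below \(-z\) with probability at most \(e^{-z^2/2}\).

\begin{lemma}\label{lem:tail}
Let \(0<r\leq\sigma_\epsilon\) with \(\beta_r>0\), and let \(z\geq0\). Then \(K=2\beta_r^{-1}e^{1/2+zr/\sigma_\epsilon}\) satisfies
\[
    \pi(K)\leq e^{-N\beta_r/8}+e^{-z^2/2}.
\]
\end{lemma}

\begin{proof}
Fix \(\tilde x\in\supp(\nu)\) and \(t\geq\epsilon\), and let \(Y=\mu_t\tilde x+\sigma_t\xi\), with \(\xi\sim\mathcal N(0,I_d)\) independent of \(S\). It suffices to bound the probability that \(k_{\tilde x}(Y,t)>K\hat p(Y,t)\).

The set \(J=\{j:x_j\in B_r(\tilde x)\}\) has at least \(N\beta_r/2\) elements, except with probability at most \(e^{-N\beta_r/8}\). Condition on a sample for which it does. For \(j\in J\), the vectors \(v_j=\mu_t(x_j-\tilde x)/\sigma_t\) have norm at most \(r/\sigma_\epsilon\leq1\), and so does their mean \(\bar v\). By convexity of the exponential,
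\[
    \frac{\hat p(Y,t)}{k_{\tilde x}(Y,t)}\geq\frac1N\sum_{j\in J}e^{\langle v_j,\xi\rangle-\|v_j\|^2/2}\geq\frac{\beta_r}{2}\,e^{\langle\bar v,\xi\rangle-1/2}.
\]
This is at least \(1/K\) unless \(\langle\bar v,\xi\rangle<-zr/\sigma_\epsilon\), which has probability at most \(e^{-z^2/2}\).
\end{proof}

\subsection{Proofs of Propositions \ref{prop:manifold} and \ref{prop:general}}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Let \(g=BC_\sm N^{-2}+\E[\hat\ell_\sm(\hat s)]>0\). If \(g\geq1\), the bound \(\E[\Delta_i^2]\leq M\leq B\) is enough. Otherwise write \(g=e^{-z^2/2}\) with \(z>0\), and apply Lemmas \ref{lem:truncation} and \ref{lem:tail} with \(r=\sigma_\epsilon\). Since \(K\leq2Be^{1/2+z}\) and \(32e<87\),
\[
    \E[\Delta_i^2]\leq87Be^{2z}g+2Bg+2Be^{-N\beta/8}\leq89Be^{2z}g+2Be^{-N\beta/8}.
\]
To conclude, note that \(e^{2z}g=e^{2z-(1-c)z^2/2}g^c\leq e^{2/(1-c)}g^c\).
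\end{proof}

To pass to manifolds, we quote Lemma 5.3 of \citet{Niyogi2008}. Let \(\mathcal M\) be a compact \(d^*\)-dimensional submanifold with reach \(\reach\), and let \(\omega_{d^*}\) be the volume of the unit ball of \(\R^{d^*}\). For \(x\in\mathcal M\) and \(u\leq\reach/4\),
\[
    \operatorname{vol}(\mathcal M\cap B_u(x))\geq\omega_{d^*}(u\cos\theta)^{d^*},\qquad\theta=\arcsin\big(u/(2\reach)\big).
\]
In Proposition \ref{prop:manifold} we have \(\sigma_\epsilon^2\leq2\epsilon<2\reach^2\). We may therefore take \(u=r/6\) for any \(r\leq\sigma_\epsilon\), and then \(\cos\theta\geq6/7\). With \(\kappa=7^{d^*}/\omega_{d^*}\geq1\), this gives
\begin{equation}\label{eq:ball}
    \beta_r^{-1}\leq\frac{\kappa}{c_\nu r^{d^*}}\leq\kappa C\,(\sigma_\epsilon/r)^{d^*},\qquad 0<r\leq\sigma_\epsilon.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:manifold}]
By \eqref{eq:ball}, we have \(\beta^{-1}\leq B\leq\kappa C\). Thus \(e^{-N\beta/8}\leq1\wedge\gamma\leq\gamma^c\) as soon as
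\[
    N\geq8\kappa C\log\big(N^2/(CC_\sm)\big),
\]
and \eqref{eq:power} follows from Proposition \ref{prop:general}.

For \eqref{eq:log}, apply Lemma \ref{lem:tail} with \(z=\sqrt{2\log(e+1/\gamma)}\) and \(r=\sigma_\epsilon/z\). By \eqref{eq:ball}, we have \(K\leq9\kappa Cz^{d^*}\), and \(\pi(K)\leq2e^{-z^2/2}\leq2\gamma\) provided that \(N\geq4\kappa Cz^{d^*+2}\). This condition holds for large \(N\) because \(1/\gamma\leq N^2/(CC_\sm)\). Lemma \ref{lem:truncation} then gives
\[
    \E[\Delta_i^2]\leq(648\kappa^2z^{2d^*}+4)\,C\gamma.\qedhere
\]
\end{proof}

\subsection{Dependence on the manifold dimension}\label{app:dimension}

This subsection is not needed for the proofs above. Lemma 18 of \citet{Farghly2025} states the volume bound without the factor \(\kappa\). Whenever \(\beta\geq c_\nu\sigma_\epsilon^{d^*}\) does hold, Proposition \ref{prop:general} gives \eqref{eq:power} with a constant depending on \(c\) alone. In general no such constant exists, even for ERM.

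Take \(\alpha=0\), \(\tau=\delta_{1/2}\) and \(d=d^*+2\), so that \(\sigma_\epsilon=1\). Let \(\nu\) be uniform on the unit sphere of \(\R^{d^*+1}\times\{0\}\), which has reach \(1\), and let \(V\) be the volume of this sphere. Set \(\hyp=\{s^\star\pm v\}\) with \(v=\frac12\sqrt V e_d\), so that \(C=V\).

For any \(\rho\) supported on the sphere, \(s^\star-\nabla\log k_\rho\) is orthogonal to \(v\) and has norm at most \(2\). Hence \(F(s^\star\pm v,k_\rho)=F(s^\star,k_\rho)+V/4\), and both hypotheses always minimise \(\hat\ell_\dsm\). Choose between them by the sign of the product of the first coordinates of \(x_1,\dots,x_N\). Resampling one point flips the choice with probability \(1/2\), so \(\E[\Delta_i^2]=V/2\).

As \(N\to\infty\), the law of large numbers and dominated convergence give \(\E[\hat\ell_\sm(s^\star)]\to0\), so \(\gamma\to V/4\). Therefore \(\E[\Delta_i^2]/(C\gamma^c)\to\frac12(4/V)^c\). This is unbounded in \(d^*\), since \(V\to0\) as \(d^*\to\infty\).

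\end{document}
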